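\documentclass[a4paper]{article}
\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\m{{\mathfrak m}}
\DeclareMathOperator{\gr}{gr}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\theoremstyle{definition}
\newtheorem{example}{\bf Example}

\title{The exact codimension of the failure of Lasserre's hierarchy on regular compact sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S\subset\R^n$ be a non-empty set of dimension $\nu\ge3$ defined by polynomial equations and inequalities. Assume the Archimedean condition, and assume that the gradients of the active constraints are linearly independent at every point of $S$. For $d\ge37$, we determine the codimension of the set of polynomials of degree at most $d$ for which Lasserre's hierarchy on $S$ does not converge finitely. If $\nu\ge4$, it equals $30$ when $S$ has no boundary, $20$ when $S$ has a smooth boundary, and $2$ when $S$ has corners. If $\nu=3$, the values are $36$, $22$ and $2$. The main tool extends Hilbert's theorem on ternary quartics to non-negative analytic germs in three variables with suitable weighted initial forms. For the hierarchy strengthened with the Fritz John conditions, we prove that the Archimedean constraints admitting a failure have codimension at least the smallest of their prescribed degrees. For one constraint in a fixed number $n\ge2$ of variables, this linear growth is optimal.
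\end{abstract}

\tableofcontents

\section{Introduction}

Hilbert \cite{hilbert} proved that every non-negative ternary quartic form is a sum of squares, and that this is false for ternary sextics and quaternary quartics. The second fact limits the method of Lasserre \cite{lasserre}, which bounds the minimum of a polynomial from below by a sequence of semidefinite programs. On a set of dimension at least three, some non-negative polynomials have no representation by sums of squares \cite{sch00}, and the sequence may never reach the minimum. Such failures are seldom observed. In this paper we measure exactly how rare they are.

Let $x=(x_1,\dots,x_n)$, and let $\R[x]_d$ be the space of polynomials of degree at most $d$. Given $f\in\R[x]$ and vectors of polynomials $g=(g_1,\dots,g_m)$ and $h=(h_1,\dots,h_l)$, consider
\begin{equation}
f^\star:=\inf_{x\in S}f(x)\,,\qquad S:=\{x\in\R^n\,:\,g(x)\ge0\,,\ h(x)=0\}\,.
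\end{equation}
Let $Q(g)$ be the set of polynomials $\sigma_0+\sum_j\sigma_jg_j$ in which each $\sigma_j$ is a sum of squares, and let $I(h)$ be the ideal generated by $h$. Their truncations $Q_k(g)$ and $I_k(h)$ allow only summands of degree at most $2k$. Lasserre's hierarchy is the sequence
\begin{equation}
\rho_k(f,g,h):=\sup\{\gamma\in\R\,:\,f-\gamma\in Q_k(g)+I_k(h)\}\,.
\end{equation}
It \emph{converges finitely} if $\rho_k(f,g,h)=f^\star$ for some $k$.

We call $(g,h)$ \emph{regular} if $S\ne\emptyset$ and the following conditions hold:
\begin{itemize}
\item $R-\|x\|^2\in Q(g)+I(h)$ for some $R>0$ (the Archimedean condition);
\item at each $u\in S$, the gradients of $h_1,\dots,h_l$ and of those $g_j$ that vanish at $u$ are linearly independent.
\end{itemize}
Then $S$ is a compact manifold with corners of dimension $\nu:=n-l$. Let $a_S$ be the largest number of the $g_j$ that vanish at one point of $S$. For the usual descriptions, $a_S=0$ for the sphere, $a_S=1$ for the ball, and $a_S=n$ for the hypercube and the simplex.

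Nie \cite{nie} deduced from a theorem of Marshall \cite{marshall} that finite convergence holds generically; see also \cite{bm,hms,hny}. These results exclude degenerate minimizers, which already appear in codimension one. On the other hand, Mai \cite{mai} proved that adding the Fritz John conditions to the constraints gives finite convergence for every objective on the ball, the hypercube and the simplex. This raises the question of how large the set of objectives is for which such a strengthening is needed.

Define $c(\nu,a)$ by the following table:
\begin{center}
\begin{tabular}{c|ccc}
&$a=0$&$a=1$&$a\ge2$\\ \hline
$\nu=3$&$36$&$22$&$2$\\
$\nu\ge4$&$30$&$20$&$2$
\end{tabular}
\end{center}
Our first result answers the question.

\begin{theorem}\label{theo:codim}
Let $(g,h)$ be regular with $\nu\ge3$. Set $c:=c(\nu,a_S)$, and let $d\ge\max\{8,c+1\}$. Let $\mathcal F$ be the set of all $f\in\R[x]_d$ for which Lasserre's hierarchy does not converge finitely. Then there are semi-algebraic sets $\mathcal B'\subset\mathcal F\subset\mathcal B$, both of codimension exactly $c$ in $\R[x]_d$. Moreover, $f-f^\star\in Q(g)+I(h)$ for every $f\in\R[x]_d\setminus\mathcal B$.
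\end{theorem}

For instance, take a sphere of dimension at least four and $d\ge31$. The hierarchy converges finitely for \emph{every} member of a generic affine family of objectives with $29$ parameters. On the hypercube of dimension at least three, failure occurs in codimension two.

Non-negative analytic germs in two variables are sums of squares \cite{br}, and Scheiderer \cite{sch06} proved global versions of this fact on surfaces. This takes care of interior minimizers whose Hessian has corank at most two. Minima of corank three occur from codimension $16$ on (compare Vasil'ev's classification \cite{vasilev}). Theorem \ref{theo:codim} therefore needs a representation theorem in three variables.

Give the single variables $x,y,z$ positive integer weights $w=(w_1,w_2,w_3)$. For a non-zero power series $F$, let $F^w$ be its weighted homogeneous part of lowest degree. Call $(w,e)$ a \emph{Hilbert pair} if $e$ is an integer with $0<e<w_1+w_2+w_3$, and every non-negative weighted homogeneous polynomial of degree $2e$ is a sum of squares. Our second result is as follows.

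\begin{theorem}\label{theo:rep}
Let $(w,e)$ be a Hilbert pair. Let $F$ be a non-negative analytic germ at $0\in\R^3$ such that $F^w$ has weighted degree $2e$. Assume that
\begin{enumerate}
\item[(i)] $F^w$ is a sum of squares of polynomials without a common factor;
\item[(ii)] the Hessian matrix of $F^w$ is non-zero at every zero of $F^w$ in $\R^3\setminus\{0\}$.
\end{enumerate}
Then $F$ is a sum of squares in $\R[[x,y,z]]$.
\end{theorem}

Condition (i) holds if $F^w$ is square-free. In particular, a non-negative germ of order four is a sum of squares as soon as its quartic part is square-free and is not a binary form in any linear coordinates. The initial form may have real zeros, and no further condition is imposed on the higher-order terms. Example \ref{exam:three} shows that neither (i) nor (ii) can be omitted.

We now turn to the strengthened hierarchy, with $l=0$. Following \cite{mai}, introduce multipliers $\lambda_0,\dots,\lambda_m$ as new variables and set
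\begin{equation}
h_{\rm FJ}:=\Big(\lambda_0\nabla f-\sum_{j=1}^m\lambda_j\nabla g_j,\ \lambda_1g_1,\dots,\lambda_mg_m,\ 1-\sum_{j=0}^m\lambda_j^2\Big)\,.
\end{equation}
Let $C(g)$ be the set of $x\in\R^n$ for which $h_{\rm FJ}=0$ has a real solution with $\lambda_0=0$. Suppose that $S\neq\emptyset$, that the Archimedean condition holds, and that $f(C(g))$ is finite. Then $\rho_k(f,g,h_{\rm FJ})=f^\star$ for some $k$ \cite[Theorem 3]{mai}. The finiteness assumption is generic by \cite[Theorem 2]{mai}. Our third result makes this quantitative.

\begin{theorem}\label{theo:fj}
Let $d_1,\dots,d_m$ be positive integers with minimum $\delta$.
\begin{enumerate}
\item Outside a semi-algebraic subset of $\prod_j\R[x]_{d_j}$ of codimension at least $\delta$, the set $C(g)$ is finite. For such $g$, if $S\ne\emptyset$ and the Archimedean condition holds, then $\rho_k(f,g,h_{\rm FJ})$ converges finitely for every $f$.
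\item Let $m=1$ and $n\ge2$, and let $\delta\ge8$ be even. There is a semi-algebraic set of codimension at most $4n\delta$ in $\R[x]_\delta$ on which $S\ne\emptyset$, the Archimedean condition holds, and $\rho_k(x_1,g,h_{\rm FJ})$ does not converge finitely.
\end{enumerate}
\end{theorem}

The passage between local and global representations (Lemma \ref{lem:lg}) is a version of the local--global principle of Scheiderer and Marshall \cite{sch05,marshall}. We include a short proof of the form that we need. The proof of Theorem \ref{theo:rep} uses interpolation on a complete intersection, a technique that goes back to Hilbert and was developed by Blekherman \cite{blekherman}. Counting jets along arcs, as in Theorem \ref{theo:fj}, follows Tougeron's principle that non-isolated singularities have infinite codimension \cite{tougeron}. For a single projective hypersurface, see Slavov \cite{slavov}. In other directions, Vargas \cite{vargas} showed that deciding finite convergence is NP-hard, and Mai and Magron \cite{mm} obtained exact relaxations by decomposing singular loci.

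Section \ref{sec:proof} proves Theorem \ref{theo:rep} and counts the germs that have no representation. Section \ref{sec:examples} gives the families that make this count sharp. Theorem \ref{theo:codim} is deduced in Section \ref{sec:pop}, and Theorem \ref{theo:fj} is proved in Section \ref{sec:fj}.

\section{Proof of the local results}\label{sec:proof}

In Sections \ref{sec:proof} and \ref{sec:examples}, the letters $x,y,z$ denote single variables. The maximal ideal of a ring of germs is written $\m$.

\subsection{Preliminaries}

Besides Hilbert's theorem, we use two classical facts:
\begin{itemize}
\item a non-negative analytic germ in two variables is a sum of two squares of analytic germs \cite{br};
\item a symmetric polynomial matrix in one variable that is positive semidefinite on $\R$ has the form $M^\top M$ for a polynomial matrix $M$ \cite{clr}.
\end{itemize}

\begin{lemma}\label{lem:pairs}
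The following are Hilbert pairs:
\[
((1,1,1),2)\,,\quad((1,2,1),3)\,,\quad((3,3,2),6)\,,\quad((2,2,1),4)\,.
\]
\end{lemma}
\begin{proof}
The first is Hilbert's theorem. For the second, a non-negative form of degree $6$ has no term $y^3$, so it is at most quadratic in $y$. Set $z=1$, apply the matrix result above, and homogenize.

For the third, a form of degree $12$ is $\phi+2z^3q+\kappa z^6$, with binary forms $\phi(x,y)$ and $q(x,y)$ of degrees $4$ and $2$. Suppose it is non-negative. If $\kappa=0$, then $q=0$. Otherwise it equals $\kappa(z^3+q/\kappa)^2+(\phi-q^2/\kappa)$. In both cases the remaining binary quartic is non-negative, hence a sum of squares.

For the fourth, a form of degree $8$ is $G(x,y,z^2)$ for a ternary quartic $G$. A quartic form that is non-negative on a half-space is non-negative everywhere.
\end{proof}

Let $R=\bigoplus_kR_k$ be the ring $\R[x,y,z]$, graded by $w$.

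\begin{lemma}\label{lem:ci}
Let $P,P'\in R_e$ be coprime, where $0<e<w_1+w_2+w_3$. Let $T:=R/(P,P')$. For a minimal prime $\mathfrak p$ of $T$, let $T_{\mathfrak p}$ be the graded ring obtained by inverting the homogeneous elements outside $\mathfrak p$. Then $T\to\prod_{\mathfrak p}T_{\mathfrak p}$ is injective, and it is bijective in all degrees $k\ge e$.
\end{lemma}
\begin{proof}
The kernel and cokernel are the local cohomology modules $H^0$ and $H^1$ of $T$ at its homogeneous maximal ideal. Since $T$ is a complete intersection of dimension one, $H^0=0$, and $H^1$ vanishes in degrees larger than $2e-w_1-w_2-w_3$ \cite[Section 3.6]{bh}. This number is smaller than $e$.
\end{proof}

We also need the splitting lemma. Let $f(\eta,\zeta)\in\m^2$ be analytic with $\partial_\eta^2f(0)$ positive definite. Solve $\partial_\eta f=0$ by $\eta=\psi(\zeta)$, and call
\begin{equation}\label{eq:res}
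f_{\rm res}(\zeta):=f(\psi(\zeta),\zeta)
\end{equation}
the \emph{residual germ}. Then $f-f_{\rm res}$ is a sum of squares of analytic germs. The $k$-jet of $f_{\rm res}$ is a Nash (that is, analytic and semi-algebraic) function of the $k$-jet of $f$. This function is a submersion, since adding a polynomial in $\zeta$ to $f$ adds the same polynomial to $f_{\rm res}$.

\subsection{Proof of the representations}

Let $F$ be as in Theorem \ref{theo:rep}. Let $E$ be the vector space of all $P\in R_e$ such that $P^2$ is bounded by a constant times $F^w$. If we subtract from $F^w$ a small multiple of the sum of the squares of a basis of $E$, the result is non-negative. It is therefore a sum of squares, necessarily of elements of $E$. Hence
\begin{equation}\label{eq:init}
F^w=P_1^2+\dots+P_r^2\,,\qquad\text{where }P_1,\dots,P_r\text{ span }E\,.
\end{equation}
By (i), the $P_j$ have no common factor. Their common zeros in $\C^3\setminus\{0\}$ thus form finitely many orbits of the weighted action of $\C^*$. On each such orbit that has real points, choose one real point $p$.

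Fix $p=(p_1,p_2,p_3)$, and permute the variables so that $p_3\ne0$. Let $N$ be the greatest common divisor of the $w_j$ with $p_j\ne0$. Grade $O:=\R[[s_1,s_2,t]]$ by $\Z/N$, giving $t$ the class $1$ and $s_j$ the class $-w_j$. Let $\Lambda_p$ be the part of class $0$ of $O[1/t]$. It is complete for the filtration $\Lambda_p^k:=\Lambda_p\cap t^kO$. The substitution
\begin{equation}\label{eq:chart}
x=t^{w_1}(p_1+s_1)\,,\qquad y=t^{w_2}(p_2+s_2)\,,\qquad z=t^{w_3}p_3
\end{equation}
sends series of weighted order at least $k$ into $\Lambda_p^k$. It induces a graded map $R\to\gr\Lambda_p$. We use the same letter for a series and its image.

In each degree, $\gr\Lambda_p$ is the completion of $R[1/z]$ along the orbit of $p$. Indeed, after complexification, $R[1/z]$ is the ring of invariants of the $w_3$-th roots of unity in $\C[s_1,s_2,t^{\pm1}]$. The points of the $s$-plane over the orbit of $p$ are permuted transitively, and the stabilizer of $s=0$ consists of the $N$-th roots of unity.

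We first represent $F$ near a single orbit.

\begin{lemma}\label{lem:local}
There are $u,v\in\Lambda_p^e$ and $b\in\Lambda_p^{e+1}$ such that $F=u^2+v^2+b^2$. The classes $\bar u,\bar v\in\gr^e\Lambda_p$ form a regular sequence in $\gr\Lambda_p$. Moreover, $P_j=\alpha_j\bar u+\beta_j\bar v$ with $\alpha_j,\beta_j$ in the local ring $\gr^0\Lambda_p$, and the matrix $(\alpha_j(0),\beta_j(0))_j$ has rank two.
\end{lemma}
\begin{proof}
Write $F=t^{2e}\tilde F(s,t)$ and $P_j=t^e\tilde P_j(s)$. Then $\tilde F$ is a non-negative analytic germ, $\tilde F(s,0)=\sum_j\tilde P_j^2$, and each $\tilde P_j$ has class $-e$.

By (ii), some $P_j$ has a non-zero gradient at $p$. By Euler's identity, $\tilde P_j$ then has a non-zero linear term, say in $s_1$. Hence $s_1$ has class $-e$, and $\partial_{s_1}^2\tilde F(0)>0$. The splitting lemma gives
\[
\tilde F=\epsilon_1\,(s_1-\psi(s_2,t))^2+G(s_2,t)\,,\qquad\epsilon_1(0)>0\,.
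\]
The series $G(s_2,0)=\sum_j\tilde P_j(\psi(s_2,0),s_2)^2$ is not zero, because the origin is an isolated common zero of the $\tilde P_j$. Let $2\ell$ be its order. Each series $\tilde P_j(\psi(s_2,0),s_2)$ has order at least $\ell$, and one has order exactly $\ell$. Thus
\begin{equation}\label{eq:class}
\ell w_2\equiv e\pmod N\,.
\end{equation}
Weierstrass preparation gives $G=\epsilon_2W$, where $\epsilon_2(0)>0$ and $W$ is a distinguished polynomial of degree $2\ell$ in $s_2$. By uniqueness, all these germs are homogeneous for the grading by $\Z/N$. The units have class $0$, and $\psi$ has the class of $s_1$. Consequently $t^{2\ell w_2}W=W_1(\sigma,\tau)$, where $\sigma:=t^{w_2}s_2$, $\tau:=t^N$, and $W_1$ is a distinguished polynomial in $\sigma$.

We claim that $W_1\ge0$ for both signs of $\tau$. Take a small real $\tau\ne0$, a complex root $t$ of $t^N=\tau$, and a real $\sigma$ such that $s_2=\sigma t^{-w_2}$ is small. Every monomial of class $0$ in $s_2$ and $t$ is a Laurent monomial in $\sigma$ and $\tau$, so its value is real. Hence $\epsilon_2>0$, and the point \eqref{eq:chart} with $s_1=\psi(s_2,t)$ is real. At this point
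\[
0\le F=\epsilon_2\,\big(\tau^{(e-\ell w_2)/N}\big)^2\,W_1(\sigma,\tau)\,,
\]
where the exponent is an integer by \eqref{eq:class}. All roots of $W_1(\cdot,\tau)$ are $o(|t|^{w_2})$, so the range of $\sigma$ just considered contains all real roots in its interior. The claim follows.

By \cite{br} and Weierstrass preparation, $W_1=H_1\overline{H_1}$ for a complex distinguished polynomial $H_1$ of degree $\ell$. Set $H:=t^{-\ell w_2}H_1(t^{w_2}s_2,t^N)$. This is a monic factor of $W$. Its roots tend to zero with $t$, so $H\equiv s_2^\ell$ modulo $t$. It has class $-e$ by \eqref{eq:class}. Taking real and imaginary parts of the coefficients, put
\[
u:=t^e\sqrt{\epsilon_1}\,(s_1-\psi)\,,\qquad v:=t^e\sqrt{\epsilon_2}\,\operatorname{Re}H\,,\qquad b:=t^e\sqrt{\epsilon_2}\,\operatorname{Im}H\,.
\]
Up to units, $\bar u$ and $\bar v$ are $s_1-\psi(s_2,0)$ and $s_2^\ell$. These form a regular sequence, and the ideal they generate contains each $\tilde P_j$. This gives $\alpha_j$ and $\beta_j$, which we may project to class $0$.

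Finally, $\sum_j(\alpha_j\bar u+\beta_j\bar v)^2=\bar u^2+\bar v^2$. The coefficients of a quadratic relation on a regular sequence vanish at the origin. Hence the two columns of $(\alpha_j(0),\beta_j(0))_j$ are orthonormal.
\end{proof}

Let $\Lambda$ be the product of the rings $\Lambda_p$ over the chosen points. It is the zero ring if there are none. Collect the elements of Lemma \ref{lem:local} into $u,v,b\in\Lambda$. Set $\mathfrak z:=(\bar u,\bar v)\subset\gr\Lambda$, and let $J\subset R$ be the preimage of $\mathfrak z$.

\begin{lemma}\label{lem:graded}
The following statements hold:
\begin{enumerate}
\item For $k\ge e$, the map $R_k\to(\gr\Lambda/\mathfrak z)_k$ is surjective.
\item If $k\ge2e$ and $G\in R_k$ has its image in $\mathfrak z^2$, then $G\in\sum_jP_jJ_{k-e}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Two general elements $P,P'\in E$ are coprime. By Lemma \ref{lem:local}, they are obtained from $\bar u,\bar v$ by an invertible matrix over $\gr^0\Lambda$. In the notation of Lemma \ref{lem:ci}, we therefore have
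\[
\textstyle\prod_{\mathfrak p}T_{\mathfrak p}=(\gr\Lambda/\mathfrak z)\times T'\,,
\]
where $T'$ is the product over the primes that do not belong to the chosen orbits. Lemma \ref{lem:ci} gives the first statement.

We show that the $P_j$ generate the unit ideal of $T'$. Otherwise they all lie in one of its primes $\mathfrak p$, whose curve then has no non-zero real point. This curve is not a coordinate axis, so at most one variable lies in $\mathfrak p$. No variable divides all the $P_j$. Hence some monomial $M\in R_e$ lies outside $\mathfrak p$.

By Lemma \ref{lem:ci}, there is $P''\in R_e$ with image $M$ in $T_{\mathfrak p}$ and image $0$ in all other factors. Near each non-zero real point, $P''$ belongs to the ideal $(P,P')$. By compactness and homogeneity, $P''\in E\subset\mathfrak p$. This contradicts $M\notin\mathfrak p$.

Now let $G$ be as in the second statement. Its image in $T'$ equals $\sum_jP_jG_j'$ with $G_j'\in T'_{k-e}$. Lift $(0,G_j')$ to $G_j\in J_{k-e}$ by Lemma \ref{lem:ci}. By injectivity,
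\[
G-\textstyle\sum_jP_jG_j=\alpha P+\beta P'\,,\qquad\alpha,\beta\in R_{k-e}\,.
\]
The left side maps into $\mathfrak z^2$, and $P,P'$ is a regular sequence generating $\mathfrak z$. Thus $\alpha,\beta\in J_{k-e}$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{theo:rep}}
\begin{proof}
Let $A^k\subset\R[[x,y,z]]$ consist of the series of weighted order at least $k$. Define the following subsets of $\Lambda^k$:
\[
\mathfrak b_k:=u\Lambda^{k-e}+v\Lambda^{k-e}\,,\qquad
\mathfrak c_k:=\mathfrak b_k+b\Lambda^{k-e}\,,\qquad
\mathfrak d_k:=\sum_{\gamma,\gamma'\in\{u,v,b\}}\gamma\gamma'\Lambda^{k-2e}\,.
\]
The first statement of Lemma \ref{lem:graded}, iteration and completeness give
\begin{equation}\label{eq:lift}
\Lambda^k=A^k+\mathfrak b_k\qquad(k\ge e)\,.
\end{equation}
An element of $J_k$ lies in $\mathfrak b_k+\Lambda^{k+1}$. Applying \eqref{eq:lift} with $k+1$, we see that for $k\ge e$ each element of $J_k$ is the part of degree $k$ of a series in $A^k\cap\mathfrak b_k$.

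We also have the implication
\begin{equation}\label{eq:flat}
\mu_i\in\Lambda^{k-2e}\,,\quad\omega:=u^2\mu_1+uv\mu_2+v^2\mu_3\in\Lambda^{k+1}\quad\Longrightarrow\quad\omega\in\mathfrak d_{k+1}\,.
\end{equation}
Indeed, the relations among $\bar u^2,\bar u\bar v,\bar v^2$ are generated by $(\bar v,-\bar u,0)$ and $(0,\bar v,-\bar u)$. They lift to relations among $u^2,uv,v^2$. Subtracting such a lift raises the order of all the $\mu_i$.

We construct $U_0,\dots,U_r\in A^e\cap\mathfrak c_e$ by successive approximation. At stage $k>2e$ we require that
\begin{itemize}
\item their parts of degree $e$ are $0,P_1,\dots,P_r$;
\item they generate the $\Lambda^0$-module $\mathfrak c_e$;
\item $G:=F-\sum_jU_j^2$ lies in $A^k\cap\mathfrak d_k$.
\end{itemize}

To start, lift $P_j$ to $U_j\in A^e\cap\mathfrak b_e$ for $j\ge1$. By \eqref{eq:lift}, choose $U_0\in A^{e+1}$ with $U_0-b\in\mathfrak b_{e+1}$. The rank condition of Lemma \ref{lem:local} shows that $U_1,\dots,U_r$ generate $\mathfrak b_e$. Hence $U_0,\dots,U_r$ generate $\mathfrak c_e$. We have $G\in A^{2e+1}$ by \eqref{eq:init}, and
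\[
G=\Big(u^2+v^2-\sum_{j\ge1}U_j^2\Big)+(b^2-U_0^2)\,.
\]
The second term is in $\mathfrak d_{2e+1}$ by the choice of $U_0$. So is the first, by \eqref{eq:flat}. This establishes stage $2e+1$.

Suppose that stage $k$ is reached. The part of degree $k$ of $G$ maps into $\mathfrak z^2$. By the second statement of Lemma \ref{lem:graded}, there are $V_j\in A^{k-e}\cap\mathfrak b_{k-e}$, with $V_0=0$, such that
\[
G':=G-\textstyle\sum_jU_jV_j\in A^{k+1}\cap\mathfrak d_k\,.
\]
In an expression of $G'$ as an element of $\mathfrak d_k$, the terms containing $b$ lie in $\Lambda^{k+1}$. Hence \eqref{eq:flat} applies to the sum of the others. Since the $U_j$ generate $\mathfrak c_e$, we obtain
\[
G'\equiv\textstyle\sum_jU_j\,b\mu_j\pmod{\mathfrak d_{k+1}}\,,\qquad\mu_j\in\Lambda^{k-2e}\,.
\]
As $b\mu_j\in\Lambda^{k-e+1}$, equation \eqref{eq:lift} gives $W_j\in A^{k-e+1}$ with $W_j-b\mu_j\in\mathfrak b_{k-e+1}$. Then $D_j:=(V_j+W_j)/2$ lies in $A^{k-e}\cap\mathfrak c_{k-e}$, and
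\[
G-2\textstyle\sum_jU_jD_j\in A^{k+1}\cap\mathfrak d_{k+1}\,.
\]
The squares $D_j^2$ lie in the same set, because $2(k-e)\ge k+1$. Replace $U_j$ by $U_j+D_j$. The parts of degree $e$ do not change, and the new series generate $\mathfrak c_e$ by Nakayama's lemma. This is stage $k+1$.

The orders of the corrections tend to infinity. In the limit, $F=\sum_jU_j^2$.
\end{proof}

\subsection{Proof of the genericity of the representations}

Take coordinates $(\xi,\eta)\in\R^a\times\R^{\nu-a}$. We call an analytic germ $f\in\m$ \emph{bad} if it is non-negative near the origin on $\{\xi\ge0\}$, but cannot be written as $\sigma_0+\sum_j\sigma_j\xi_j$ with sums of squares $\sigma_j$ in $\R[[\xi,\eta]]$. We say that a class of germs has codimension at least $c$ in a linear space of germs if its $8$-jets lie in a semi-algebraic subset of codimension at least $c$ of the $8$-jets of that space.

\begin{lemma}\label{lem:three}
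Let $\nu=3$ and $a=0$. The bad germs of order at least four have codimension at least $20$ in $\m^4$. Those that are even in a given variable have codimension at least $12$ in the corresponding even part of $\m^4$.
\end{lemma}
\begin{proof}
Call a ternary quartic \emph{exceptional} if it is the square of an indefinite quadratic form, is divisible by the square of a linear form, or is a binary form in suitable linear coordinates. These three families have dimensions $6$, $8$ and $7$. Thus exceptional quartics have codimension at least $7$ among the $15$ dimensions of quartics.

A non-negative quartic that is not exceptional satisfies (i) and (ii). Indeed, if the squares representing it have a common factor, it must be the square of a definite form. It then has another representation that involves $x^2$, $y^2$ and $z^2$. Also, a real zero with zero Hessian has multiplicity four by non-negativity, which makes the quartic binary.

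Let $F\in\m^4$ be bad, with ordinary homogeneous parts $F_4,F_5,\dots$. By Theorem \ref{theo:rep}, $F_4$ is exceptional. If $F_4=y^2Q$ and $Q(x,0,z)$ is not definite, then $Q$ has a kernel vector in the plane $y=0$, so $F_4$ is binary. Hence the four cases below are exhaustive, up to a linear change of coordinates. We use repeatedly that every weighted initial form of $F$ is non-negative.

\smallskip\noindent\emph{Case 1: $F_4=q^2$ with $q$ indefinite of rank three.}
The form $F_5$ is odd and non-negative on the cone $q=0$. So $F_5=2qK$ for a cubic $K$. Write $F=(q+K)^2+G$ with $G\in\m^6$. Then $G_6\ge0$ on the cone.

Suppose that $G_6$ is positive on the cone away from $0$. Parametrize the conic $q=0$. Cubics restrict onto all binary sextics, and a positive binary form of degree $12$ is a sum of squares of forms spanning the sextics. Hence $G_6=\sum_jV_j^2+2qL$, where $L$ is a quartic and the $V_j$ span the cubics modulo $q$. Thus
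\[
F\equiv(q+K+L)^2+\textstyle\sum_jV_j^2\pmod{\m^7}\,.
\]
An error term of degree $k\ge7$ can be written as $2q\alpha+2\sum_jV_j\beta_j$. Adding $\alpha$ and the $\beta_j$ to the series being squared leaves an error of higher order. So $F$ is a sum of squares, a contradiction. Therefore $F_6$ lies on the boundary of a convex set determined by $F_4$ and $F_5$. This is one further condition.

\smallskip\noindent\emph{Case 2: $F_4=y^2Q$ with $Q_0:=Q(x,0,z)$ positive definite.}
Then $F_5(x,0,z)=0$. For $w=(1,2,1)$ we get
\[
F^w=y^2Q_0+2yB(x,z)+D(x,z)\,,\qquad\deg B=4\,,\quad\deg D=6\,.
\]
Condition (ii) holds because $Q_0$ is definite. If $Q_0D\ne B^2$, then $F^w$ is square-free, and Theorem \ref{theo:rep} applies. Hence $Q_0D=B^2$. This means that $B=Q_0L$ and $D=Q_0L^2$ for a binary quadratic form $L$.

\smallskip\noindent\emph{Case 3: $F_4=\phi(x,y)$ is not a scalar multiple of a fourth power.}
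Take $w=(3,3,2)$. The terms $z^5$, $xz^4$ and $yz^4$ have weight below $12$ and must vanish. So $F^w=\phi+2z^3q(x,y)+\kappa z^6$.

Suppose that $\kappa>0$ and $\kappa\phi\ne q^2$. For general $(x,y)$, the polynomial $F^w$ has six distinct roots in $z$, so it is square-free. Write $\kappa F^w=(\kappa z^3+q)^2+(\kappa\phi-q^2)$, a sum of two non-negative terms. This gives (ii) at the zeros with $z\ne0$. A zero with $z=0$ is a root of $\phi$ of multiplicity exactly two, so (ii) holds there too. Theorem \ref{theo:rep} applies, and only two possibilities remain.

\emph{Case 3a: $\kappa>0$ and $\kappa\phi=q^2$.} The part of weight $13$ is $z^2(K+z^3L)$, with a binary cubic $K$ and a binary linear form $L$. It is odd in $(x,y)$ and non-negative on $\kappa z^3+q=0$. Hence $\kappa K=qL$.

\emph{Case 3b: $\kappa=0$.} Then $q=0$. Now take $w=(2,2,1)$. The terms $z^7$, $xz^5$ and $yz^5$ must vanish. So $F^w=G(x,y,z^2)$ for a non-negative quartic $G$ with $G(x,y,0)=\phi$. If $G$ were not exceptional, then $F^w$ would satisfy (i), and also (ii) where $z\ne0$. Where $z=0$, condition (ii) holds as above. Hence $G$ is exceptional.

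\smallskip\noindent\emph{Case 4: $F_4=\kappa y^4$ with $\kappa\ge0$.}
The weights $(2,3,2)$ show that $y^2$ divides $F_5$.

\smallskip
We now count these conditions. In the even setting, the form $q$ of Case 1 is even, since an odd quadratic form has rank at most two. In Cases 2--4, the distinguished plane or axis is determined by $F_4$, unless $F_4=0$, where we choose it freely. So it is invariant under the reflection. We can then choose the coordinates so that the given variable is $x$, which leaves one parameter for the plane or axis. The only other possibility is that the given variable is $y$ (Cases 2 and 4) or $z$ (Case 3), with no parameter.

Quartics and quintics have $15$ and $21$ coefficients in general, and $9$ and $12$ in the even setting. The table lists the numbers of conditions in the order in which they were found. The last term subtracts the parameters of the plane or axis. Conditions that are not needed are omitted.
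\begin{center}\small
\begin{tabular}{c|l|l|l}
Case&general&even in $x$&even in $y$ or $z$\\ \hline
1&$9+11=20$&$5+6+1=12$&as for $x$\\
2&$9+6+9-2=22$&$5+3+5-1=12$&$5+6+7=18$\\
3a&$10+3+5+4-2=20$&$6+2+3+2-1=12$&impossible\\
3b&$10+3+4+3+7-2=25$&$6+2+3+2-1=12$&$4+2+1+7=14$\\
4&$14+11-2=23$&$8+6-1=13$&$8+6=14$
\end{tabular}
\end{center}
Case 3a is impossible for a germ even in $z$, because then $q=0$ while $\phi\neq0$. The lemma follows.
\end{proof}

\begin{lemma}\label{lem:count}
For $\nu\ge3$, the bad germs on $\R^a\times\R^{\nu-a}$ have codimension at least $(\nu-a)+c(\nu,a)$ in $\m$.
\end{lemma}
\begin{proof}
A bad germ $f$ satisfies the $\nu-a$ conditions $\partial_\eta f(0)=0$. We count further conditions.

If $\partial_{\xi_j}f(0)>0$, then $f-f|_{\xi_j=0}$ is $\xi_j$ times a square, so $f|_{\xi_j=0}$ is bad. Remove all such variables. If two or more of the $\xi_j$ remain, then $a\ge2$ and we have found two conditions. Otherwise at most one remains. Since $c$ is non-increasing in both arguments, it suffices to treat the two situations below.

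\emph{No variable $\xi_j$ remains.} Let $s$ be the corank of the Hessian. It is positive semidefinite, so we can choose a positive definite principal block of size equal to its rank. The residual germ \eqref{eq:res} is a bad germ in $s$ variables. Hence $s\ge3$ by \cite{br}. Its quadratic part vanishes, and so does its cubic part by non-negativity. This gives $\binom{s+1}2+\binom{s+2}3$ conditions, which is at least $30$ for $s\ge4$. For $s=3$ it gives $16$, and Lemma \ref{lem:three} adds $20$.

\emph{One variable $\xi$ remains.} The equation $\partial_\xi f(0)=0$ is one condition. Let $s$ be the corank of $\partial^2_\eta f(0)$, and split off a maximal positive definite principal block of this matrix. Write the residual germ as $f_{\rm res}(\xi,\zeta)$ with $\zeta\in\R^s$, and set
\[
F(x,\zeta):=f_{\rm res}(x^2,\zeta)\ge0\,.
\]
If $F=\sum_j(V_j(x^2,\zeta)+xW_j(x^2,\zeta))^2$, then taking even parts gives $f_{\rm res}=\sum_jV_j^2+\xi\sum_jW_j^2$. Thus $F$ is not a sum of squares, and $s\ge2$. Its quadratic part vanishes, so $F\in\m^4$. Altogether we have $1+\binom{s+1}2+s+\binom{s+2}3$ conditions, which is at least $20$ for $s\ge3$. For $s=2$ it is $10$, and Lemma \ref{lem:three} adds $12$.

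The counts add because \eqref{eq:res} is a submersion on jets. The values $30$ and $20$ require $\nu\ge4$.
\end{proof}

\section{Illustrated examples}\label{sec:examples}

Each example below gives a semi-algebraic set $\mathcal J$ of $7$-jets near a base jet. It has codimension exactly $(\nu-a)+c(\nu,a)$ in every neighborhood of that jet, and it has the following property:
\begin{itemize}
\item[$(*)$] Every analytic germ with jet in $\mathcal J$ is bad, and is positive on a punctured neighborhood of $0$ in $\{\xi\ge0\}$. For such germs in an analytic family, this neighborhood can be chosen locally uniformly.
\end{itemize}
In each case positivity comes from a strict inequality on a compact set and a Taylor estimate, which gives the uniformity.

\begin{example}[$a=2$]\label{exam:corner}
Take the jets with zero gradient near that of
\[
\xi_1^2+3\xi_1\xi_2+\xi_2^2+\|\eta\|^2\,.
\]
The codimension is $(\nu-2)+2$. The quadratic part is positive on $\{\xi\ge0\}\setminus\{0\}$, but it is indefinite. In a representation $\sigma_0+\sigma_1\xi_1+\sigma_2\xi_2$, all $\sigma_j$ would vanish at the origin and so lie in $\m^2$. The quadratic part would then be that of $\sigma_0$, which is impossible. This obstruction is known; see \cite{sch05,nie}.
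\end{example}

\begin{example}[$\nu\ge4$ and $a\le1$]\label{exam:four}
The form $t^4+x^2y^2+y^2z^2+z^2x^2-4xyzt$ of Choi and Lam \cite{cl} is non-negative and is not a sum of squares. It is invariant under the reflection that exchanges $x$ and $y$. Add a small multiple of the fourth power of the norm, and change coordinates. Since the cone of sums of squares is closed, we get a positive definite quartic $\Phi$ that is even in its first variable and is not a sum of squares.

Use the base germs
\[
\Phi(\eta_1,\dots,\eta_4)+\sum_{j>4}\eta_j^2\quad(a=0)\,,\qquad
\Phi(\sqrt\xi,\eta_1,\eta_2,\eta_3)+\sum_{j>3}\eta_j^2\quad(a=1)\,.
\]
On nearby jets, impose $\partial_\eta f(0)=0$ and the $30$, respectively $20$, conditions found in the proof of Lemma \ref{lem:count}. The residual germ, after the substitution $\xi=x^2$ when $a=1$, then has an initial form close to $\Phi$. That form is positive definite and is not a sum of squares. A representation of $f$ would restrict to a representation of the residual germ, and would make this form a sum of squares. Hence $(*)$ holds.
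\end{example}

In dimension three the first obstruction has a different nature. It is caused by a non-real factor, in the spirit of Benoist's non-real bad points \cite{benoist}.

\begin{example}[$\nu=3$ and $a\le1$]\label{exam:three}
Let
\[
F^0:=(x^2+y^2-z^3)^2+z^7+y^5\,.
\]
Consider the jets in $\m^4$ near that of $F^0$ which satisfy the conditions of Case 3a after a small substitution $(x,y)\mapsto(x+\theta_1z,y+\theta_2z)$. The vector $\theta$ is determined by the real zeros of $F_4$. So these jets have codimension exactly $20$ in $\m^4$. Those that are even in $x$ have $\theta_1=0$ and codimension exactly $12$ in the even part.

Use the weights $(3,3,2)$. Each such germ is $F=(U+W)^2+G$. Here $U=(\kappa z^3+q)/\sqrt\kappa$ with $q$ negative definite, $W$ has weight $7$, and $G$ has weighted order $14$. The form $G^w$ is close to $z^7$, so it is positive on $\{U=0\}\setminus\{0\}$. On the unit sphere, for small $t>0$,
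\[
t^{-12}F(t^3x,t^3y,t^2z)=(U+tW)^2+t^2G^w+O(t^3)>0\,.
\]

Suppose that $F=\sum_jV_j^2$. Each $V_j$ has weighted order at least $6$. Its part of weight $6$ vanishes on $U=0$, so it is a multiple of $U$. The only monomials of degree at most two and weight at least $6$ are $x^2$, $xy$ and $y^2$. Hence $V_j\in\m^2$, and its quadratic part is a multiple of $q$. It follows that $q$ divides $F_5$. This is false, because $F_5(x,y,0)$ is close to $y^5$.

For $a=0$, this gives $(*)$ in codimension $3+16+20=3+36$. For $a=1$, take the germs $f$ for which $f(x^2,y,z)$ lies in the even family. The codimension is $2+10+12=2+22$.

For the weights $(1,1,1)$, the germ $F^0$ satisfies (i), since $(x^2+y^2)^2=(x^2-y^2)^2+(2xy)^2$. For the weights $(3,3,2)$ it satisfies (ii). Thus both assumptions of Theorem \ref{theo:rep} are needed.
\end{example}

\section{Exact polynomial optimization}\label{sec:pop}

From now on $x=(x_1,\dots,x_n)$ again. Let $(g,h)$ be regular. A \emph{face} of $S$ is the set of points with a given set of active inequalities. Near a point $u$ with $a$ active inequalities, the manifold $\{h=0\}$ has Nash coordinates $(\xi,\eta)$ centered at $u$, in which the $\xi_j$ are the active $g_j$. By compactness, translates of finitely many such charts suffice. The completion of $\R[x]/I(h)$ at $u$ is $\R[[\xi,\eta]]$. For $k\le d$, the linear map sending $f\in\R[x]_d$ to its $k$-jet at $u$ in these coordinates is surjective.

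\subsection{Moment-SOS relaxations and germs}

We use the matrix Positivstellensatz of Scherer and Hol \cite{sh} in the following form. Under the Archimedean condition, if a symmetric polynomial matrix $M$ is positive definite on $S$, then $v^\top Mv\in Q(g)+I(h)$ for every polynomial vector $v$.

\begin{lemma}\label{lem:lg}
Let $(g,h)$ be regular, and let $f\in\R[x]$.
\begin{enumerate}
\item If the hierarchy converges finitely, then the germ of $f-f^\star$ is not bad at any minimizer.
\item Assume that $f$ has finitely many minimizers, and that at each of them no bad germ has the same $8$-jet as $f-f^\star$. Then $f-f^\star\in Q(g)+I(h)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $f^\star=0$. Set $g_0:=1$.

Each $g_j$ is positive on a dense subset of $S$. So if the $\sigma_j$ are sums of squares and $\sum_j\sigma_jg_j=0$ on $S$, then every $\sigma_j$ vanishes on $S$. Taking Gram matrices in bases of functions on $S$, we see that the restriction of $Q_k(g)$ to $S$ is a closed cone. If $\rho_k(f,g,h)=0$, it follows that $f=\sum_j\sigma_jg_j$ on $S$. At a minimizer, this identity holds on an orthant, and hence as an identity of analytic germs. The inactive $g_j$ are squares of units. This proves the first statement.

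For the second, let $\mathfrak n\subset\R[x]$ be the ideal of the set of minimizers. Let $v$ be a vector of generators of $\mathfrak n^N$, and set $\theta:=v^\top v$. For large $N$, \L ojasiewicz's inequality gives $f-\theta\ge0$ on $S$ near each minimizer, and $f-\theta$ has the same $8$-jets as $f$. So $f-\theta$ has a formal representation at each minimizer.

Truncate these representations and apply the Chinese remainder theorem to the series being squared. We obtain $q\in Q(g)+I(h)$ with $f-\theta-q\in\mathfrak n^{2N+1}$. Hence $f-q=v^\top Bv$, where $B$ is a symmetric polynomial matrix equal to the identity at every minimizer.

Choose $\varepsilon>0$ such that $\omega:=1-\varepsilon\theta$ is positive on $S$. Then
\[
f-\omega^{2k}q=v^\top M_kv\,,\qquad M_k:=\omega^{2k}B+\varepsilon f\sum_{j=0}^{2k-1}\omega^j\,\mathrm{Id}\,.
\]
On a fixed open neighborhood of the minimizers in $S$, the matrix $B$ is positive definite, and so is every $M_k$. On the rest of $S$, the function $f$ has a positive lower bound and $\omega^{2k}B\to0$ uniformly. Thus $M_k$ is positive definite on $S$ for large $k$. Consequently $f=\omega^{2k}q+v^\top M_kv\in Q(g)+I(h)$.
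\end{proof}

\begin{lemma}\label{lem:arc}
Let $(g,h)$ be regular. The polynomials in $\R[x]_d$ with infinitely many minimizers on $S$ lie in a semi-algebraic set of codimension at least $d-1$.
\end{lemma}
\begin{proof}
For such an $f$, some face, of dimension $s\ge1$, contains a Nash arc of minimizers. Near a point $u$ of the arc, and after a permutation of the coordinates of the face, the arc has the ideal $\mathfrak i=(\eta_j-\gamma_j(\eta_1):2\le j\le s)$. The restriction of $f-f(u)$ to the face lies in $\mathfrak i^2$.

Let $\hat{\mathfrak i}$ be obtained by replacing each $\gamma_j$ with its Taylor polynomial of degree $d-1$. Then $\mathfrak i^2\subset\hat{\mathfrak i}^2+\m^{d+1}$. The latter space has codimension $sd$ in $\m$, so $f$ satisfies $sd$ independent linear conditions. These depend semi-algebraically on $u$ and the Taylor polynomials, that is, on $s+(s-1)(d-1)$ parameters. The difference is $d-1$.
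\end{proof}

\subsection{Proof of Theorem \ref{theo:codim}}
\begin{proof}
Consider a face with $a\le a_S$ active inequalities. It has dimension $\nu-a$. Take the pairs $(f,u)$ such that $u$ is in this face and the $8$-jet of $f-f(u)$ at $u$ lies in the semi-algebraic set of Lemma \ref{lem:count}. They form a semi-algebraic set of codimension at least $(\nu-a)+c(\nu,a)$. Its projection to $\R[x]_d$ has codimension at least $c(\nu,a)\ge c$.

Let $\mathcal B$ be the union of these projections, over all faces and charts, together with the set of Lemma \ref{lem:arc}. Since $d-1\ge c$, the set $\mathcal B$ has codimension at least $c$. For $f\notin\mathcal B$, Lemma \ref{lem:lg} gives $f-f^\star\in Q(g)+I(h)$. Thus $\mathcal F\subset\mathcal B$.

For the other inclusion, set $a:=\min\{a_S,2\}$. By regularity, some $u_0\in S$ has exactly $a$ active inequalities. Let $\mathcal J$ be the corresponding set of jets from Section \ref{sec:examples}. Choose a polynomial of degree at most $7$ that vanishes at $u_0$ and has the base jet there. Add a large multiple of $\|x-u_0\|^8$. By $(*)$, the result $f_0$ has $u_0$ as its only minimizer on $S$.

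Let $Y$ be the set of pairs $(f,u)$ close to $(f_0,u_0)$ such that $u$ is in the face of $u_0$ and the $7$-jet of $f-f(u)$ at $u$ lies in $\mathcal J$. The jet map is a submersion, so $\dim Y=\dim\R[x]_d-c$.

Let $(f,u)\in Y$. By $(*)$, $u$ is the only minimizer of $f$ on a fixed neighborhood of $u_0$ in $S$. Outside that neighborhood, $f>f(u)$ because $(f,u)$ is close to $(f_0,u_0)$. So $u$ is the unique minimizer on $S$. The projection $Y\to\R[x]_d$ is therefore injective, and its image $\mathcal B'$ has codimension $c$. The germ at $u$ is bad, so $\mathcal B'\subset\mathcal F$ by Lemma \ref{lem:lg}. Since $\mathcal B'\subset\mathcal B$, the codimension of $\mathcal B$ is also exactly $c$.
\end{proof}

\section{Variation with the Fritz John conditions}\label{sec:fj}

\subsubsection*{Proof of Theorem \ref{theo:fj}}
\begin{proof}
Suppose that $C(g)$ is infinite. Then it contains a Nash arc that is a graph over one coordinate, say $x_1$. After shrinking the arc, we can choose non-zero multiplier vectors $(\lambda_j(x_1))_{j=1}^m$ along it that are Nash. We may assume that their support $K$ is constant, and that $\lambda_{j_0}=1$ for some $j_0\in K$.

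Let $\mathfrak i$ be the ideal of the arc at one of its points. The equations $h_{\rm FJ}=0$ with $\lambda_0=0$ give $g_j\in\mathfrak i$ for $j\in K$, and $\sum_{j\in K}\lambda_jg_j\in\mathfrak i^2$. Replace the arc and the multipliers by their Taylor polynomials of degree $\delta-1$. With hats denoting these replacements,
\[
g_j\in\hat{\mathfrak i}+\m^{\delta}\quad(j\in K\setminus\{j_0\})\,,\qquad
\sum_{j\in K}\hat\lambda_jg_j\in\hat{\mathfrak i}^2+\m^{\delta+1}\,.
\]
These are $(|K|-1)\delta+(1+n\delta)$ linear conditions on $g$. They are independent, since $d_j\ge\delta$ and the last group can be solved for $g_{j_0}$. The point, the arc and the multipliers contribute
\[
n+(n-1)(\delta-1)+(|K|-1)\delta
\]
parameters. The difference is $\delta$. Together with \cite[Theorem 3]{mai}, this proves the first statement.

For the second, let $p_1:=x_2^2-x_1^3+x_1^4$, and let $p_j:=x_{j+1}$ for $2\le j\le n-1$. Their common real zeros form a compact curve $\Gamma$, on which $x_1$ has minimum $0$. Let $L\subset\R[x]_\delta$ be the span of the products $qp_ip_j$ of degree at most $\delta$.

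Divide by $p_1^2$ and $p_1$, whose leading monomials are $x_1^8$ and $x_1^4$. This shows that $\R[x]_\delta/L$ is spanned by the monomials $x_1^ix_2^j$ with $i<8$, and $x_1^ix_2^jx_k$ with $i<4$ and $k\ge3$. So $L$ has codimension at most $8\delta+4(n-2)\delta=4n\delta$. Set
\[
g^0:=-\sum_ip_i^2\,(1+\|x\|^2)^{\delta/2-\deg p_i}\in L\,.
\]
Each element of $L$ is bounded in absolute value by a constant times $|g^0|$. Hence every $g\in L$ close to $g^0$ satisfies $g\le g^0/2$ and defines $S=\Gamma$. The Archimedean condition holds by Schm\"udgen's theorem \cite{schmudgen}, because $S$ is compact and $m=1$.

Both $g$ and $\nabla g$ vanish on $\Gamma$. So $h_{\rm FJ}$ vanishes on $\Gamma\times\{(0,1)\}$. Suppose that $\rho_k(x_1,g,h_{\rm FJ})=0$. Then, for every $\varepsilon>0$, the function $x_1+\varepsilon$ on $\Gamma$ is a sum of squares of polynomials of degree at most $k$. This cone of functions is closed, so $x_1=\sum_jV_j^2$ on $\Gamma$, and every $V_j$ vanishes at the origin.

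Along the arc $(s^2,s^3\sqrt{1-s^2},0,\dots,0)$ of $\Gamma$, each $V_j$ is $O(s^2)$. This gives $s^2=O(s^4)$, a contradiction.
\end{proof}

\end{document}
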